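\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\renewcommand{\S}{\mathbf{S}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A martingale proof of the Parisi formula for vector spins}
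\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of H.-B.~Chen's Parisi formula for convex vector spin glasses with self-overlap correction. The upper bound is Guerra's. For the lower bound, we add a weak external field indexed by a cascade with $k$ levels. The conditional means of the spins along a branch form a martingale, and two second-derivative estimates show that the overlap is nearly determined by the level at which two replicas separate. One Gaussian interpolation then evaluates the cavity increment. We use neither the Ghirlanda--Guerra identities, nor the ultrametricity and synchronization theorems, nor any constraint on the configurations. The argument works at finite size and gives a rate of convergence. We also remove the correction without using a Hamilton--Jacobi equation.
\end{abstract}

\maketitle

\section{Introduction}

Panchenko \cite{pan.potts,pan.vec} computed the limit free energy of convex spin glasses with vector spins. Chen \cite{chen} showed that, once half of the variance is subtracted from the Hamiltonian, the limit is a plain infimum of the Parisi functional. In these works, the lower bound is obtained by determining the law of an infinite array of overlaps, which requires Panchenko's ultrametricity theorem.

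We prove Chen's theorem, under the same hypotheses, from a variance estimate on the overlap of two replicas. The tools are Gaussian integration by parts and the basic properties of Ruelle cascades, which one sets up for the upper bound in any case.

\subsection*{Setting and main results}

For matrices of equal size, let $a\cdot b=\tr(ab^\T)$ and $|a|=\sqrt{a\cdot a}$. The operator norm is $\|a\|$. Let $\S^D$ be the space of symmetric $D\times D$ matrices, $\S^D_+$ the cone of positive semi-definite ones, and $\preceq$ the associated order.

Let $P_1$ be a probability measure on the closed unit ball $B$ of $\R^D$, and let $P_N=P_1^{\otimes N}$. A configuration $\sigma\in B^N$ is viewed as a $D\times N$ matrix with columns $\sigma_1,\dots,\sigma_N$. Our standing assumptions are those of \cite{chen}. The function $\xi:\R^{D\times D}\to\R$ is differentiable and locally Lipschitz, with $\xi(0)=0$, $\xi(a^\T)=\xi(a)$, and
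\begin{equation}\label{e.mono}
0\preceq b\preceq a\quad\Longrightarrow\quad \xi(b)\le \xi(a)\ \text{ and }\ \nabla\xi(b)\preceq\nabla\xi(a).
\end{equation}
In particular, $\nabla\xi$ maps $\S^D_+$ into itself. For every $N$, we are given a centered Gaussian process $H_N$ such that $\E H_N(\sigma)H_N(\sigma')=N\xi(\sigma\sigma'^\T/N)$. By Kolmogorov's criterion, we may take it continuous on $B^N$. The corrected free energy is
\[
F_N=\frac1N\E\log\int\exp\left(H_N(\sigma)-\frac N2\xi\left(\frac{\sigma\sigma^\T}{N}\right)\right)\d P_N(\sigma).
\]

Let $\Pi$ be the set of left-continuous increasing paths $\pi:[0,1]\to\S^D_+$. Let $\mathfrak R$ be the Ruelle probability cascade \cite{ruelle} whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\mathfrak R$, let $w^\pi$ be a centered Gaussian process with values in $\R^D$ and $\E w^\pi(\alpha)w^\pi(\alpha')^\T=\pi(\alpha\wedge\alpha')$. With $\theta(a)=a\cdot\nabla\xi(a)-\xi(a)$, the Parisi functional at $\pi\in\Pi$ and $y\in\S^D$ is
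\begin{multline}\label{e.parisi}
\sP(\pi,y)=\E\log\iint\exp\left(w^{\nabla\xi\circ\pi}(\alpha)\cdot\tau-\frac12\nabla\xi(\pi(1))\cdot\tau\tau^\T+y\cdot\tau\tau^\T\right)\d P_1(\tau)\,\d\mathfrak R(\alpha)\\
+\frac12\int_0^1\theta(\pi(s))\,\d s,
\end{multline}
and we abbreviate $\sP(\pi)=\sP(\pi,0)$.

A differentiable convex function is $C^1$. Whenever $\xi$ is $C^1$, we fix a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(s)\ge s$, and
\[
|\nabla\xi(a)-\nabla\xi(b)|\le\omega(|a-b|)\qquad\text{for }|a|,|b|\le1.
\]
The letter $C$ stands for constants that depend only on $D$ and $\xi$.

\begin{theorem}[Parisi formula]\label{t.main}
Suppose that $\xi$ is convex. Then $F_N$ converges to $\inf_{\pi\in\Pi}\sP(\pi)$. More precisely, for every $N\ge1$,
\[
0\le\inf_{\pi\in\Pi}\sP(\pi)-F_N\le C\,\omega\big(N^{-1/12}\big).
\]
\end{theorem}

The convergence is \cite[Theorem~1.1]{chen}. If $\nabla\xi$ is locally Lipschitz, the error is $O(N^{-1/12})$; we have not tried to improve the exponent. We also recover \cite[Theorem~1.2]{chen}. Put $\xi^*(y)=\sup_{z\in\S^D_+}\{y\cdot z-\xi(z)\}$.

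\begin{theorem}[Uncorrected free energy]\label{t.remove}
Suppose that $\xi$ is convex. Then
\begin{align*}
\lim_{N\to\infty}\frac1N\E\log\int e^{H_N(\sigma)}\,\d P_N(\sigma)
&=\sup_{y\in\S^D_+}\inf_{\pi\in\Pi}\left\{\sP(\pi,y)-\frac12\xi^*(2y)\right\}\\
&=\sup_{z\in\S^D_+}\inf_{y\in\S^D_+,\,\pi\in\Pi}\left\{\sP(\pi,y)-y\cdot z+\frac12\xi(z)\right\}.
\end{align*}
\end{theorem}

\subsection*{Related works}

Parisi's prediction \cite{parisi} was proved by Guerra \cite{guerra} and Talagrand \cite{tal}. Panchenko \cite{pan.mixed,pan} gave a second proof of the lower bound through the Aizenman--Sims--Starr scheme \cite{ass}, and \cite{pan.potts,pan.vec,chen} follow this route. In \cite{chen}, it passes through the Ghirlanda--Guerra identities \cite{gg}, the Dovbysh--Sudakov representation, ultrametricity \cite{pan.ultra}, the synchronization of matrix overlaps \cite{pan.vec}, and the characterization of cascades by their overlap law. We keep the correction, Guerra's bound, and the telescoping of \cite{ass}. Proposition~\ref{p.overlap} replaces the five results just listed. The idea of adding a cascade field and bounding the variance of the overlap given the cascade overlap is Mourrat's \cite{mou.nonconvex,mou.vec}, who obtained such bounds from ultrametricity.

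Two recent lines of work obtain overlap concentration without ultrametricity. The first applies the Brascamp--Lieb inequality conditionally on a configuration, and removes the conditioning by a symmetry of the model; see \cite{ho,bm,bchim,interp} and the references therein. For vector spins, the symmetry is created by fixing the empirical measure. Boursier, Chen, Ho, Issa, and Mourrat \cite{bchim} combine this with a joint convexity theorem and an equivalence of ensembles. For $\xi$ given by a power series, they express the limit as a Hopf formula optimized over the law of a spin. Their result covers non-convex models, which ours does not. Our argument shows that none of these steps is needed in the convex case.

The second line concerns diluted models, and is the closest to ours in design. OpenAI's proof of the M\'ezard--Parisi formula \cite{openai} runs the cavity method on an auxiliary hierarchy with equally spaced exponents. It obtains concentration of multioverlaps, on average over depths, by shifting branching depths by one level and using a martingale bound; see \cite{pan.mp} for another proof of that formula. The same design appears in Section~\ref{s.pert}. Here, a linear Gaussian field and two short lemmas take the place of the Poisson perturbations and the expansions over replica trees.

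Lemma~\ref{l.local} is an analogue for cascades of the covariance bound of stochastic localization \cite{eldan,em}. Related computations with derivatives in the external field appear in \cite{ho,interp}. Lemma~\ref{l.mean} uses the familiar device, as in \cite{gg}, of averaging a second derivative over a parameter. The bound \eqref{e.stable} is a form of the differential inequality in Talagrand's cavity method \cite[Section~1.6]{tal.book}.

\subsection*{Comments on the proof}

Reveal the randomness along a branch of the cascade one level at a time, and let $M_j$ be the conditional mean of $\sigma$ after $j$ levels. The external field at level $j$ has two effects. The covariance of $\sigma$ that remains after this level has a conditional mean of bounded operator norm. Also, the conditional mean of $M_jM_j^\T/N$ is almost deterministic. Both conditional means are taken given level $j-1$. So the overlap of two replicas that separate at level $j-1$ concentrates as soon as $|M_j-M_{j-1}|^2/N$ is small. This is the case at most levels, because the expectations of these quantities sum to at most $1$. Finally, the matrices $\bE M_jM_j^\T/N$ increase with $j$ by the martingale property, so they form an admissible path with no further argument.

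\subsection*{Organization of the paper}

Section~\ref{s.upper} introduces finite cascades and proves the upper bound. Section~\ref{s.pert} contains the overlap estimate, and Section~\ref{s.lower} deduces the lower bound, which completes the proof of Theorem~\ref{t.main}. Section~\ref{s.remove} proves Theorem~\ref{t.remove}.

\section{Cascades and the upper bound via Guerra's interpolation}\label{s.upper}

The content of this section is classical. We present it in a form that also serves for the lower bound.

\begin{proposition}\label{p.upper}
If $\xi$ is convex, then $F_N\le\sP(\pi)$ for all $N\ge1$ and $\pi\in\Pi$.
\end{proposition}

Fix an integer $k\ge3$ and consider the rooted tree with leaves $\alpha\in\N^{k-1}$. Write $\alpha|j$ for the ancestor of $\alpha$ at depth $j$. Independently for each vertex of depth $j-1$, where $1\le j\le k-1$, attach to its children $\beta$ the points $u_\beta$ of a Poisson process on $(0,\infty)$ with intensity $mu^{-1-m}\,\d u$ and parameter $m=j/k$. The cascade weights are
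\[
v_\alpha=\frac1\Lambda\prod_{j=1}^{k-1}u_{\alpha|j},\qquad\text{where}\quad\Lambda=\sum_\alpha\prod_{j=1}^{k-1}u_{\alpha|j}.
\]
For two replicas $(\sigma^1,\alpha^1)$ and $(\sigma^2,\alpha^2)$, we always write
\[
R=\frac{\sigma^1(\sigma^2)^\T}{N},\qquad \ell=\max\{j:\alpha^1|j=\alpha^2|j\}.
\]
Note that $|R|\le1$. We recall from \cite[Section~2.3]{pan} that $\log\Lambda$ is integrable and that $\ell$ is uniform on $\{0,\dots,k-1\}$ under $\E v^{\otimes2}$.

Let $g_0,\dots,g_{k-1}$ be independent continuous centered Gaussian processes on $B^N$. Give each vertex $\beta$ of depth $j$ a copy $g_\beta$ of $g_j$, independently of everything else. We call
\[
G(\sigma,\alpha)=\sum_{j=0}^{k-1}g_{\alpha|j}(\sigma)
\]
a \emph{field} on $N$ spins. Its variance $V(\sigma)$ does not depend on $\alpha$. We set
\[
\Phi(G)=\E\log\sum_\alpha v_\alpha\int\exp\left(G(\sigma,\alpha)-\frac12V(\sigma)\right)\d P_N(\sigma),
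\]
and write $\la\cdot\ra_G$ for the average over independent replicas from the corresponding Gibbs measure. For instance, $H_N$ is a field with only a root term, and $\Phi(H_N)=NF_N$.

These quantities can be computed on one branch. Let $\E_j$ integrate $g_j$ if $j<k$, and let $\E_k$ integrate $\sigma$ against $P_N$. Define
\begin{equation}\label{e.rec}
X_k=\sum_{j=0}^{k-1}g_j(\sigma)-\frac12V(\sigma),\qquad
X_{j-1}=\frac kj\log\E_j\exp\left(\frac jkX_j\right)\quad(1\le j\le k).
\end{equation}
Let $\bP$ be the law of $(g_0,\dots,g_{k-1},\sigma)$ whose density with respect to the product law is
\begin{equation}\label{e.density}
\prod_{j=1}^k\exp\left(\frac jk(X_j-X_{j-1})\right)=\exp\left(X_k-\frac1k\sum_{j=0}^{k-1}X_j\right).
\end{equation}
By \eqref{e.rec}, the $j$-th factor is the conditional density of $g_j$ (of $\sigma$, if $j=k$) given the earlier variables. Let $\cF_j$ be generated by $g_0,\dots,g_j$ for $j<k$, and let $\cF_k$ be generated by all the variables. We write $\bE$ for the expectation under $\bP$, and $\bE_j$, $\Var_j$ for the conditional mean and variance given $\cF_j$. Under $\bE^{(j)}$, we draw $(g_0,\dots,g_j)$ from $\bP$, and then draw $\sigma^1,\sigma^2$ independently from the conditional law of $\sigma$ given $\cF_j$.

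\begin{lemma}\label{l.cascade}
For every field $G$, we have $\Phi(G)=\E X_0$. Moreover, for $0\le j\le k-1$ and bounded measurable $f$,
\begin{equation}\label{e.two}
\E\la f(\sigma^1,\sigma^2)\one_{\{\ell=j\}}\ra_G=\frac1k\bE^{(j)}f(\sigma^1,\sigma^2).
\end{equation}
In particular, $\ell$ is uniform under $\E\la\cdot\ra_G$.
\end{lemma}

\begin{proof}
These identities are standard \cite[Sections~14.2--14.3]{tal.book}, and we recall the argument. Suppose that the points of the Poisson process with parameter $m$ carry i.i.d.\ marks $\eta$, and that $\phi>0$ satisfies $\E\phi(\eta)^m=1$. If each point is multiplied by $\phi(\eta)$, the result is a Poisson process with the same intensity and with i.i.d.\ marks, whose law is now tilted by $\phi^m$; see \cite{bs} or \cite[Theorem~2.6]{pan}.

Condition on the root term and apply this at the depths $j=1,\dots,k-1$ in turn. The mark of a vertex $\beta$ consists of $g_\beta$ and everything attached to its descendants, and $\phi=e^{X_j-X_{j-1}}$. Along a branch, these factors multiply to $e^{-X_0}\int e^{X_k}\,\d P_N$. Hence the partition function equals $e^{X_0}\Lambda'/\Lambda$, where $\Lambda'$ has the law of $\Lambda$. This gives $\Phi(G)=\E X_0$. Also, after relabeling the tree, the Gibbs weights of the leaves have the law of $v$. They are independent of the $g_\beta$, which are now generated from the root, independently at distinct children, by the conditional laws of $\bP$. This gives \eqref{e.two}.
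\end{proof}

If $G$ and $G'$ are independent fields that depend on disjoint sets of spins, then their recursions \eqref{e.rec} add up. Therefore
\begin{equation}\label{e.add}
\Phi(G+G')=\Phi(G)+\Phi(G').
\end{equation}

\begin{lemma}\label{l.compare}
Let $G_0,G_1$ be fields on the same spins, realized independently, and let $G_r=\sqrt{1-r}\,G_0+\sqrt r\,G_1$. Let $\Delta$ be the covariance of $G_1$ minus that of $G_0$, viewed as a function of two replicas. Then
\begin{equation}\label{e.interp}
\Phi(G_1)-\Phi(G_0)=-\frac12\int_0^1\E\la\Delta\ra_{G_r}\d r.
\end{equation}
For every bounded measurable function $f\ge0$ of two replicas,
\begin{equation}\label{e.stable}
\E\la f\ra_{G_1}\le e^{8\sup|\Delta|}\,\E\la f\ra_{G_0}.
\end{equation}
\end{lemma}

\begin{proof}
We use superscripts to indicate replicas. The $r$-derivative of the corrected Hamiltonian at replica $i$ is $U^i=\partial_rG^i_r-\frac12\Delta^{i,i}$, and $\E(\partial_rG_r^i)G_r^{i'}=\frac12\Delta^{i,i'}$. For a bounded function $f$ of $n$ replicas and $i\le n$, Gaussian integration by parts gives
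\[
\E\la fU^i\ra_{G_r}=\frac12\E\Big\langle f\Big(\sum_{i'\le n,\ i'\ne i}\Delta^{i,i'}-n\Delta^{i,n+1}\Big)\Big\rangle_{G_r},
\]
since the correction cancels the term $i'=i$. The case $n=1$, $f=1$ is \eqref{e.interp}. For a function $f$ of two replicas, we get
\[
\frac{\d}{\d r}\E\la f\ra_{G_r}=\E\la f(U^1+U^2-2U^3)\ra_{G_r}
=\E\la f(\Delta^{1,2}-2\Delta^{1,3}-2\Delta^{2,3}+3\Delta^{3,4})\ra_{G_r}.
\]
If $f\ge0$, this is at most $8\sup|\Delta|\,\E\la f\ra_{G_r}$, and \eqref{e.stable} follows.
\end{proof}

We next express $\sP$ through $\Phi$. Given $0\preceq p_0\preceq\dots\preceq p_{k-1}$, let $\pi_p\in\Pi$ be equal to $p_j$ on $(j/k,(j+1)/k]$, with $\pi_p(0)=p_0$. We have $\theta(0)=0$ and, for $0\preceq b\preceq a$,
\[
\theta(a)-\theta(b)=b\cdot\big(\nabla\xi(a)-\nabla\xi(b)\big)+\int_0^1(a-b)\cdot\big(\nabla\xi(a)-\nabla\xi(b+s(a-b))\big)\,\d s\ge0
\]
by \eqref{e.mono}. So $\nabla\xi(p_j)$ and $\theta(p_j)$ are nonnegative and increasing in $j$. Consequently, there are a field $W^p(\tau,\alpha)$ on one spin and a field $Y^p(\alpha)$ involving no spin, with respective covariances
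\[
\nabla\xi(p_\ell)\cdot\tau^1(\tau^2)^\T\qquad\text{and}\qquad\theta(p_\ell).
\]
By \eqref{e.interp} with $G_0=0$ and the uniformity of $\ell$, we have $\Phi(cY^p)=-\frac{c^2}{2}\int_0^1\theta(\pi_p(s))\,\d s$.

We need two standard facts about the first term in \eqref{e.parisi} at $y=0$; see \cite[Propositions~4.6 and~5.1]{cm}. It is a Lipschitz function of $\nabla\xi\circ\pi$ for the $L^1$ norm, and at $\pi=\pi_p$ it equals its finite-cascade version $\Phi(W^p)$. These facts are often taken as its definition, and we make no other use of $\mathfrak R$. Thus
\begin{equation}\label{e.PPhi}
\sP(\pi_p)=\Phi(W^p)-\Phi(Y^p).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p.upper}]
Take $G_1=H_N+\sqrt N\,Y^p$ and $G_0=\sum_{i=1}^NW^p_i(\sigma_i,\alpha)$, where the $W_i^p$ are copies of $W^p$ and all terms are independent. By convexity,
\[
\Delta=N\big(\xi(R)-\xi(p_\ell)-\nabla\xi(p_\ell)\cdot(R-p_\ell)\big)\ge0.
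\]
So \eqref{e.interp} and \eqref{e.add} give $NF_N+N\Phi(Y^p)\le N\Phi(W^p)$, that is, $F_N\le\sP(\pi_p)$. For general $\pi$, take $p_j=\pi(j/k)$ and let $k\to\infty$. Then $\pi_p\to\pi$ boundedly and almost everywhere, so $\sP(\pi_p)\to\sP(\pi)$.
\end{proof}

\section{Perturbation and concentration of the overlap}\label{s.pert}

We modify the model in two ways. We move $H_N$ from the root to depth one, so that no randomness remains at the root. We also put a weak external field at each greater depth.

Let $x=(x_2,\dots,x_{k-1})$, where each $x_j$ belongs to the box
\[
\left\{\tfrac1k(2I_D+a):a\in[0,1/D]^{D\times D}\right\}.
\]
We denote by $\E_x$ the uniform average over all such $x$. Since $\|a\|\le|a|\le1$ in this box,
\begin{equation}\label{e.x}
\|x_j\|\le3/k,\qquad\|x_j^{-1}\|\le k.
\end{equation}
Let $z_2,\dots,z_{k-1}$ be independent standard Gaussian vectors in $\R^{D\times N}$. Let $H^x_N$ be the field built from
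\[
g_0=0,\qquad g_1=H_N,\qquad g_j(\sigma)=\sigma\cdot x_jz_j\quad(2\le j\le k-1).
\]
Its covariance is
\begin{equation}\label{e.cov}
N\xi(R)\one_{\{\ell\ge1\}}+Nb_\ell\cdot R,\qquad\text{where}\quad b_\ell=\sum_{2\le j\le\ell}x_jx_j^\T,\quad |b_\ell|\le\frac Ck.
\end{equation}
In this section, $X_j$ and $\bP$ refer to this field. Thus $\cF_0$ is trivial, $\cF_j$ is generated by $H_N,z_2,\dots,z_j$ for $1\le j<k$, and
\begin{equation}\label{e.Xk}
X_k=H_N(\sigma)-\frac N2\xi\left(\frac{\sigma\sigma^\T}N\right)+\sum_{j=2}^{k-1}\left(\sigma\cdot x_jz_j-\frac12|x_j^\T\sigma|^2\right).
\end{equation}
For $0\le j\le k-1$, we set
\[
M_j=\bE_j\sigma,\qquad Q_j=\frac{M_jM_j^\T}N,\qquad p_j=\bE Q_j.
\]
We have $|Q_j|\le\tr Q_j\le1$. Since $(M_j)$ is a martingale,
\begin{equation}\label{e.incr}
\bE_{j-1}Q_j-Q_{j-1}=\frac1N\bE_{j-1}(M_j-M_{j-1})(M_j-M_{j-1})^\T\succeq0.
\end{equation}
Hence $0\preceq p_0\preceq\dots\preceq p_{k-1}$ and $|p_j|\le1$. These matrices are deterministic, and depend on $N$, $k$, and $x$.

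\begin{proposition}\label{p.overlap}
For all $N\ge1$ and $k\ge3$,
\[
\E_x\E\la|R-p_\ell|^2\ra_{H^x_N}\le C\left(\frac1k+\frac{k^5}N\right).
\]
\end{proposition}

The proof rests on one differentiation rule. Let a prime denote the derivative in a fixed direction, either in $x$ or in $z_j$. In the second case, assume $i\ge j$. Differentiating \eqref{e.rec} gives
\[
X_i'=\bE_iX'_{i+1},\qquad X_i''=\bE_iX_{i+1}''+\frac{i+1}k\Var_i(X_{i+1}').
\]
We iterate, bound each coefficient $(i+1)/k$ below by $1/k$, and use the orthogonality of martingale increments. This yields
\begin{equation}\label{e.der}
X_i'=\bE_iX_k',\qquad X_i''\ge\bE_iX_k''+\frac1k\Var_i(X_k').
\end{equation}
These differentiations, and the integrations by parts below, are legitimate. Indeed, $\sup|H_N|$ has Gaussian tails, the $X_i$ grow at most linearly in $\sup|H_N|$ and the $z_j$, and their derivatives grow at most polynomially in the $z_j$.

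We first apply \eqref{e.der} in the variable $z_j$.

\begin{lemma}\label{l.local}
For $2\le j\le k-1$ and $u\in\R^{D\times N}$, we have $\bE_{j-1}\Var_j(u\cdot\sigma)\le k^4|u|^2$.
\end{lemma}

\begin{proof}
Differentiate in $z_j$ in the direction $x_j^{-1}u$. Then $X_k'=u\cdot\sigma$ and $X_k''=0$, so $X_j''\ge\frac1k\Var_j(u\cdot\sigma)$. Given $\cF_{j-1}$, the variable $z_j$ has a Lebesgue density proportional to $e^{-\varphi}$, where $\varphi=\frac12|z_j|^2-\frac jkX_j$. Integrating by parts and using \eqref{e.x}, we find
\[
0\le\bE_{j-1}(\varphi')^2=\bE_{j-1}\varphi''=|x_j^{-1}u|^2-\frac jk\bE_{j-1}X_j''\le k^2|u|^2-\frac1{k^2}\bE_{j-1}\Var_j(u\cdot\sigma).\qedhere
\]
\end{proof}

We now apply \eqref{e.der} in the variable $x_j$.

\begin{lemma}\label{l.mean}
For $2\le j\le k-1$, we have $\E_x\bE\,|\bE_{j-1}Q_j-p_j|^2\le Ck^5/N$.
\end{lemma}

\begin{proof}
Let $L_j=\nabla_{x_j}X_k=\sigma z_j^\T-\sigma\sigma^\T x_j$. By \eqref{e.der}, $\nabla_{z_j}X_i=x_j^\T M_i$ for $j\le i\le k-1$, while $X_i$ does not depend on $z_j$ for $i<j$. Gaussian integration by parts in $z_j$ against the density \eqref{e.density} therefore gives
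\[
\bE_{j-1}\,\sigma z_j^\T=\bE_{j-1}\,\sigma\Big(\sigma-\frac1k\sum_{i=j}^{k-1}M_i\Big)^{\!\T}x_j.
\]
Since $\bE_i\,\sigma M_i^\T=NQ_i$, this reads
\begin{equation}\label{e.L}
\bE_{j-1}L_j=-\frac Nk\sum_{i=j}^{k-1}(\bE_{j-1}Q_i)\,x_j.
\end{equation}
In particular, $|\nabla_{x_j}X_0|=|\bE L_j|\le3N/k$.

Now differentiate in a single entry of $x_j$. This entry ranges over an interval of length $1/(Dk)$, and $|X_0'|\le3N/k$ there, so $\E_xX_0''\le6DN$. On the other hand, $X_k'$ is the corresponding entry of $L_j$, and $X_k''\ge-N$ by \eqref{e.Xk}. We use \eqref{e.der} with $i=0$, recall that $\cF_0$ is trivial, and sum over the entries to get
\[
\E_x\bE|L_j-\bE L_j|^2\le CkN.
\]
Put $T_j=-\frac kNL_jx_j^{-1}$ and $T_k=0$. By \eqref{e.x}, $\E_x\bE|T_j-\bE T_j|^2\le Ck^5/N$. By \eqref{e.L} and the tower property,
\[
\bE_{j-1}Q_j=\bE_{j-1}(T_j-T_{j+1}).
\]
The left side has mean $p_j$, and conditional expectation does not increase the variance. The lemma follows.
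\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.overlap}]
Let $\delta_j=\frac1N\bE_{j-1}|M_j-M_{j-1}|^2$ be the trace of the matrix in \eqref{e.incr}. Then
\begin{equation}\label{e.budget}
0\le\delta_j\le1,\qquad\sum_{j=1}^{k-1}\bE\delta_j=\tr(p_{k-1}-p_0)\le1.
\end{equation}
Fix $2\le j\le k-1$, and let $\sigma^1,\sigma^2$ be conditionally independent copies of $\sigma$ given $\cF_{j-1}$. We decompose
\begin{equation}\label{e.three}
R-p_j=(R-Q_{j-1})+(Q_{j-1}-\bE_{j-1}Q_j)+(\bE_{j-1}Q_j-p_j).
\end{equation}
The third term is controlled by Lemma~\ref{l.mean}. By \eqref{e.incr}, the squared norm of the second term is at most $\delta_j^2\le\delta_j$. For the first term, Lemma~\ref{l.local} gives
\[
\Var_{j-1}(u\cdot\sigma)=\bE_{j-1}\Var_j(u\cdot\sigma)+\Var_{j-1}(u\cdot M_j)\le(k^4+N\delta_j)|u|^2.
\]
Applying this entry by entry, we get, for every $A\in\R^{D\times N}$ with $|A|^2\le N$,
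\[
\bE_{j-1}\big|(\sigma-M_{j-1})A^\T\big|^2\le DN(k^4+N\delta_j).
\]
We use this bound with $A=\sigma^2$ and with $A=M_{j-1}$ in the identity
\[
N(R-Q_{j-1})=(\sigma^1-M_{j-1})(\sigma^2)^\T+M_{j-1}(\sigma^2-M_{j-1})^\T,
\]
and obtain $\bE^{(j-1)}|R-Q_{j-1}|^2\le4D(k^4/N+\bE\delta_j)$.

Since $p_{j-1}$ is the mean of $R$ under $\bE^{(j-1)}$, the three bounds and \eqref{e.three} yield
\[
\E_x\bE^{(j-1)}|R-p_{j-1}|^2\le\E_x\bE^{(j-1)}|R-p_j|^2\le C\left(\E_x\bE\delta_j+\frac{k^5}N\right).
\]
By \eqref{e.two}, the quantity to be estimated is $\frac1k\sum_{i=0}^{k-1}\E_x\bE^{(i)}|R-p_i|^2$. The summands $i=0$ and $i=k-1$ are at most $1$. We sum the others using the last display and \eqref{e.budget}.
\end{proof}

\section{Lower bound via a cavity interpolation}\label{s.lower}

We now compare the systems with $N$ and $N+1$ spins. Convexity plays no role here.

\begin{proposition}\label{p.lower}
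If $\xi$ is $C^1$, then $F_n\ge\inf_{\pi\in\Pi}\sP(\pi)-C\omega(n^{-1/12})$ for every $n\ge1$.
\end{proposition}

Together with Proposition~\ref{p.upper}, this proves Theorem~\ref{t.main}. The main step is to show that each cavity increment is close to a value of $\sP$.

\begin{lemma}\label{l.cavity}
Assume that $\xi$ is $C^1$, and let $p=(p_j)$ be the matrices associated with $H^x_N$ in Section~\ref{s.pert}. Then
\[
\E_x\big|\Phi(H^x_{N+1})-\Phi(H^x_N)-\sP(\pi_p)\big|\le C\omega\big(k^{-1/2}+k^{5/2}N^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Write a configuration of $N+1$ spins as $(\sigma,\tau)\in B^N\times B$, and consider
\[
G_1=H^x_{N+1}((\sigma,\tau),\alpha)+Y^p(\alpha),\qquad G_0=H^x_N(\sigma,\alpha)+W^p(\tau,\alpha),
\]
where the four terms are independent. By \eqref{e.add} and \eqref{e.PPhi},
\[
\Phi(G_1)-\Phi(G_0)=\Phi(H^x_{N+1})-\Phi(H^x_N)-\sP(\pi_p).
\]
Let $R$ be the overlap of the first $N$ spins and let $t=\tau^1(\tau^2)^\T$. By the mean value theorem,
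\[
(N+1)\,\xi\left(\frac{NR+t}{N+1}\right)-N\xi(R)=\xi(R)+\nabla\xi(R_*)\cdot(t-R)
\]
for some $R_*$ with $|R_*|\le1$ and $|R_*-R|\le2/N$. By \eqref{e.cov}, the covariances of $G_1$ and $G_0$ thus differ by
\[
\Delta=\one_{\{\ell\ge1\}}\big[\xi(R)+\nabla\xi(R_*)\cdot(t-R)\big]-\big[\xi(p_\ell)+\nabla\xi(p_\ell)\cdot(t-p_\ell)\big]+b_\ell\cdot t.
\]
It follows that $|\Delta|\le C$, and also that $|\Delta|\le Cf$, where
\[
f=\omega\left(|R-p_\ell|+\frac2N\right)+\one_{\{\ell=0\}}+\frac1k.
\]

View $H^x_N$ as a field on $N+1$ spins that does not depend on $\tau$. The covariance of the interpolating field $G_r$ differs from that of $H^x_N$ by $r\Delta+\nabla\xi(p_\ell)\cdot t$, which is bounded by $C$. So \eqref{e.stable} gives $\E\la f\ra_{G_r}\le C\,\E\la f\ra_{H^x_N}$ for all $r\in[0,1]$, and \eqref{e.interp} gives
\[
|\Phi(G_1)-\Phi(G_0)|\le C\,\E\la f\ra_{H^x_N}.
\]
The event $\{\ell=0\}$ has probability $1/k$. By Jensen's inequality and Proposition~\ref{p.overlap},
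\[
\E_x\E\la f\ra_{H^x_N}\le\omega\left(C\Big(\frac1k+\frac{k^5}N\Big)^{1/2}+\frac2N\right)+\frac2k.
\]
This proves the lemma, since $s\le\omega(s)$ and $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.lower}]
By \eqref{e.cov}, the covariances of $H^x_n$ and $H_n$ differ by at most $Cn(\one_{\{\ell=0\}}+1/k)$. Since $\ell$ is uniform along the whole interpolation, \eqref{e.interp} gives
\[
|\Phi(H^x_n)-nF_n|\le Cn/k.
\]
Jensen's inequality gives $\Phi(H^x_1)\ge-C$ and $\inf_\Pi\sP\le\sP(0)\le0$. We sum Lemma~\ref{l.cavity} over $N=1,\dots,n-1$ at fixed $k$, and bound each $\sP(\pi_p)$ below by $\inf_\Pi\sP$. Using the concavity of $\omega$, we get
\begin{align*}
\inf_\Pi\sP-F_n&\le\frac Ck+\frac Cn+\frac Cn\sum_{N=1}^n\omega\big(k^{-1/2}+k^{5/2}N^{-1/2}\big)\\
&\le C\omega\big(k^{-1/2}+2k^{5/2}n^{-1/2}\big).
\end{align*}
It remains to choose $k=\lfloor n^{1/6}\rfloor+2$.
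\end{proof}

\section{Removing the correction via convex duality}\label{s.remove}

In \cite{chen}, following \cite{mp}, the correction is removed by solving a Hamilton--Jacobi equation. For convex $\xi$, it is enough to approximate $\xi$ by a maximum of finitely many affine functions.

\begin{proof}[Proof of Theorem~\ref{t.remove}]
For $y\in\S^D$, let
\[
Z_N(y)=\int\exp\left(H_N(\sigma)-\frac N2\xi\left(\frac{\sigma\sigma^\T}N\right)+y\cdot\sigma\sigma^\T\right)\d P_N(\sigma).
\]
Theorem~\ref{t.main}, applied to the normalization of $e^{y\cdot\tau\tau^\T}\d P_1(\tau)$, shows that $\frac1N\E\log Z_N(y)$ converges to $\psi(y)=\inf_{\pi\in\Pi}\sP(\pi,y)$. In particular, $\psi$ is finite, convex, and increasing on $\S^D$. By Gaussian concentration \cite[Theorem~1.2]{pan}, the variance of $\log Z_N(y)$ is at most $CN$. So $\frac1N\log Z_N(y)\to\psi(y)$ in $L^1$.

For $y,z\in\S^D_+$, the definition of $\xi^*$ and the convexity of $\xi$ give
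\begin{equation}\label{e.fenchel}
y\cdot z-\tfrac12\xi^*(2y)\le\tfrac12\xi(z),\qquad\text{with equality if }y=\tfrac12\nabla\xi(z).
\end{equation}
Fix $\eps>0$. By compactness, there is a finite set $\mathcal Y\subseteq\S^D_+$ such that the maximum of the left side over $y\in\mathcal Y$ is at least $\frac12\xi(z)-\eps$, for all $z\in\S^D_+$ with $|z|\le1$. Taking $z=\sigma\sigma^\T/N$, we obtain
\[
\sup_{y\in\S^D_+}e^{-\frac N2\xi^*(2y)}Z_N(y)\le\int e^{H_N}\,\d P_N\le e^{N\eps}\,|\mathcal Y|\max_{y\in\mathcal Y}e^{-\frac N2\xi^*(2y)}Z_N(y).
\]
We apply $\frac1N\E\log$, let $N\to\infty$, and then let $\eps\to0$. The limit is $\sup_{y\in\S^D_+}\{\psi(y)-\frac12\xi^*(2y)\}$, which is the first formula.

Choosing $y=\frac12\nabla\xi(z)$ in the second formula and using the equality case of \eqref{e.fenchel}, we see that it is at most the first. Conversely, fix $y_0\in\S^D_+$ and let $z$ be a subgradient of $\psi$ at $y_0$. Since $\psi$ is increasing, $z\in\S^D_+$. By \eqref{e.fenchel},
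\[
\inf_{y\in\S^D_+}\left\{\psi(y)-y\cdot z+\tfrac12\xi(z)\right\}=\psi(y_0)-y_0\cdot z+\tfrac12\xi(z)\ge\psi(y_0)-\tfrac12\xi^*(2y_0).
\]
So the two formulas agree.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{ass}
M.~Aizenman, R.~Sims, and S.~L. Starr.
Extended variational principle for the Sherrington--Kirkpatrick spin-glass model.
\emph{Phys. Rev. B}, 68:214403, 2003.

\bibitem{bs}
E.~Bolthausen and A.-S. Sznitman.
On Ruelle's probability cascades and an abstract cavity method.
\emph{Comm. Math. Phys.}, 197:247--276, 1998.

\bibitem{bchim}
J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat.
Free energy of non-convex vector spin glasses.
arXiv:2610.18744, version of December 2026.

\bibitem{bm}
J.~Boursier and J.-C. Mourrat.
Free energy of non-convex multi-species Ising spin glasses with external fields.
arXiv:2610.18350, 2026.

\bibitem{chen}
H.-B. Chen.
Self-overlap correction simplifies the Parisi formula for vector spins.
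\emph{Electron. J. Probab.}, 28: no.~170, 1--20, 2023.

\bibitem{cm}
H.-B. Chen and J.-C. Mourrat.
On the free energy of vector spin glasses with non-convex interactions.
\emph{Probab. Math. Phys.}, 6:1--80, 2025. arXiv:2311.08980.

\bibitem{em}
A.~El~Alaoui and A.~Montanari.
An information-theoretic view of stochastic localization.
\emph{IEEE Trans. Inform. Theory}, 68:7423--7426, 2022.

\bibitem{eldan}
R.~Eldan.
Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation.
\emph{Probab. Theory Related Fields}, 176:737--755, 2020.

\bibitem{gg}
S.~Ghirlanda and F.~Guerra.
General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity.
\emph{J. Phys. A}, 31:9149--9155, 1998.

\bibitem{guerra}
F.~Guerra.
Broken replica symmetry bounds in the mean field spin glass model.
\emph{Comm. Math. Phys.}, 233:1--12, 2003.

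\bibitem{ho}
F.-H. Ho.
Convergence of the free energy of vector spin glasses with non-convex interactions.
arXiv:2609.39307, 2026.

\bibitem{interp}
\emph{Interpolation is all you need: mean-field spin-glasses beyond convexity}.
arXiv:2612.24240, 2026.

\bibitem{mou.nonconvex}
J.-C. Mourrat.
Nonconvex interactions in mean-field spin glasses.
\emph{Probab. Math. Phys.}, 2:281--339, 2021.

\bibitem{mou.vec}
J.-C. Mourrat.
Free energy upper bound for mean-field vector spin glasses.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59:1143--1182, 2023.

\bibitem{mp}
J.-C. Mourrat and D.~Panchenko.
Extending the Parisi formula along a Hamilton--Jacobi equation.
\emph{Electron. J. Probab.}, 25: no.~23, 2020.

\bibitem{openai}
OpenAI.
The M\'ezard--Parisi formula for diluted spin glasses.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{pan.ultra}
D.~Panchenko.
The Parisi ultrametricity conjecture.
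\emph{Ann. of Math. (2)}, 177:383--393, 2013.

\bibitem{pan}
D.~Panchenko.
\emph{The Sherrington--Kirkpatrick Model}.
Springer, 2013.

\bibitem{pan.mixed}
D.~Panchenko.
The Parisi formula for mixed $p$-spin models.
\emph{Ann. Probab.}, 42:946--958, 2014.

\bibitem{pan.potts}
D.~Panchenko.
Free energy in the Potts spin glass.
\emph{Ann. Probab.}, 46:829--864, 2018.

\bibitem{pan.vec}
D.~Panchenko.
Free energy in the mixed $p$-spin models with vector spins.
\emph{Ann. Probab.}, 46:865--896, 2018.

\bibitem{pan.mp}
D.~Panchenko.
The M\'ezard--Parisi formula.
arXiv:2610.39545, 2026.

\bibitem{parisi}
G.~Parisi.
Infinite number of order parameters for spin-glasses.
\emph{Phys. Rev. Lett.}, 43:1754--1756, 1979.

\bibitem{ruelle}
D.~Ruelle.
A mathematical reformulation of Derrida's REM and GREM.
\emph{Comm. Math. Phys.}, 108:225--239, 1987.

\bibitem{tal}
M.~Talagrand.
The Parisi formula.
\emph{Ann. of Math. (2)}, 163:221--263, 2006.

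\bibitem{tal.book}
M.~Talagrand.
\emph{Mean Field Models for Spin Glasses}, Volumes I and II.
Springer, 2011.

\end{thebibliography}

\end{document}
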